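# How Many Sketches Does a MIMO Channel Carry? Distributed Tensor Decomposition Without Channel Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** *On-the-fly communication-and-computing* (FlyCom²) decomposes a distributed tensor by summing random sketches over a *multiple-input-multiple-output* (MIMO) channel. Its devices invert their channels, so a block yields at most as many sketches as a device has antennas, $N_t$, whatever the number $N_r$ of server antennas. We ask how many sketches a block can really carry. For linear transceivers we find the exact high-SNR answer. It is a weighted harmonic mean of $N_t$ and $N_r$ when a heterogeneity index of the data exceeds an explicit threshold, and the rate of orthogonal access otherwise. For data spread over $s$ devices, no precoder and no detector can guarantee more than $\min\{sN_t,N_r\}$ sketches per block. Under Rayleigh fading this limit is attained exactly when $N_r\ge16sN_t$. It is always attained up to a constant factor by a scheme that uses no channel knowledge and no phase synchronization. That guarantee also holds in finite time, with no eigen-gap condition and no logarithmic loss.

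## I. Introduction

Many analytics tasks at the network edge require the Tucker decomposition of a tensor whose samples are stored on different devices. In *distributed tensor decomposition* (DTD), a server estimates the principal eigenspace of each unfolding without collecting the samples. The FlyCom² framework of Chen, Larsson and Huang [1] does so with light computation at the devices. They stream Gaussian sketches, the channel adds them by *over-the-air computation* (AirComp), and the server extracts an eigenspace from the accumulated sums. After $t$ blocks of $M$ sketches each, the excess error is of order $1/(tM)$.

FlyCom² takes its *zero-forcing* (ZF) transceiver from MIMO AirComp [2]. This requires *channel state information* (CSI) and phase synchronization, and it forces $M\le N_t$. For computing a prescribed sum, such a limit is unavoidable [3]. DTD, however, needs only the covariance of the sum. Independent sketches add in covariance whether or not their channels are aligned. We therefore ask: *how many sketches is one block worth when alignment is not imposed, and how much of that depends on CSI?*

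Several related ideas are known. Scalar sums can be computed from received energy without instantaneous CSI [4], [5], and a large array can replace transmit CSI in gradient aggregation [6]. These works remove CSI but do not raise the number of aggregated streams above $N_t$. Without a channel, $O(r/\epsilon^2)$ dense Gaussian sketches give a rank-$r$ subspace with relative excess error $\epsilon$ [7], and block-diagonal sketches are governed by a block coherence of the data [8]. The large-sample error of principal component analysis is derived in [9], [10]. To our knowledge, the optimal transceiver for sketches has not been studied.

Our contributions are as follows.

- *Optimal Linear Transceiver:* We determine the maximum number of sketches per block exactly (Theorem 1). For heterogeneous data, the optimal beamformer spreads the devices evenly over the receive space instead of aligning them. Its gain over the better of ZF and orthogonal access is unbounded.
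- *Blind Aggregation:* With no beamforming at either end, Rayleigh fading delivers at least $\frac13\min\{sN_t,N_r\}$ sketches per block at high *signal-to-noise ratio* (SNR). We bound the error at every SNR, both asymptotically and in finite time (Theorems 2 and 3).
- *Limits of Arbitrary Detectors:* We prove matching lower bounds for all precoders and detectors with full CSI (Theorem 4). For large arrays, we attain the exact constant (Theorem 5).

The lower bounds concern the signal format of [1], namely Gaussian sketches drawn privately by the devices. Other encodings, such as two-sided sketches [17], are outside their scope.

Section II gives the models and metrics. Sections III–V treat the three topics above. Section VI compares the schemes, and Section VII concludes.

## II. Models, Transceivers, and Metrics

### A. Distributed Tensor Decomposition

The Tucker error is at most the sum of the errors of the unfoldings [1], so we fix one feature mode. Its unfolding is $X=[X_1,\dots,X_K]$, where $K\ge2$ and device $k$ holds $X_k\in\mathbb R^{I\times J_k}$. Put
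$$\Sigma_k=X_kX_k^\top,\qquad \Sigma=\sum_{k=1}^K\Sigma_k,\qquad \mu=\max_k\|X_k\|_F^2 .$$
Let $\Sigma$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_I$ and orthonormal eigenvectors $u_i$. Let $P$ project onto $u_1,\dots,u_r$, and let $\tau=\sum_{j>r}\lambda_j$. The *excess error* of a rank-$r$ projector $\hat P$ is
$$\mathcal E=\|(\mathbf I-\hat P)X\|_F^2-\tau=\operatorname{tr}((P-\hat P)\Sigma).$$

### B. Sketch Transmission over a MIMO Channel

Assume $N_t\le N_r$. A block has $I$ slots, and the channels are i.i.d. across blocks. Within a block, the $K$ channel matrices are exchangeable and have a joint density. This includes the shadowed fading simulated in [1].

Blocks are grouped into frames of $L$ blocks. Let $H_k\in\mathbb C^{LN_r\times LN_t}$ be the block-diagonal channel of device $k$ in a frame. In every frame the device draws a fresh matrix $\Omega_k\in\mathbb C^{J_k\times LN_t}$ with i.i.d. $\mathcal{CN}(0,1)$ entries, unknown to the server. It sends the sketches $X_k\Omega_k$ through a precoder $B_k\in\mathbb C^{LN_t\times LN_t}$. The server receives
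$$Y=\sum_{k=1}^KH_kB_k\Omega_k^HX_k^\top+Z,\tag{1}$$
where $Z$ has i.i.d. $\mathcal{CN}(0,\sigma^2)$ entries and $\sigma>0$.

The power budget is one per slot, so the SNR is $1/\sigma^2$. Thus the rows $B_{\ell,k}$ of $B_k$ used in block $\ell$ satisfy $\|X_k\|_F^2\|B_{\ell,k}\|_F^2\le I$. Complex sketches use both quadratures, an option noted in [1] that we grant to every scheme.

A *linear transceiver* is a rule that maps the channels of a frame to $B_1,\dots,B_K$ and a Hermitian matrix $W$. The server averages $S=\Re(Y^HWY)$ over the frames to get $\hat C$, and outputs the top-$r$ eigenprojector $\hat P$ of $\hat C$. A receive beamformer $A$ corresponds to $W\propto A^HA$.

We treat the noise as device $0$, with $\Sigma_0=\mathbf I$ and $G_0=\sigma^2\mathbf I$. For $k\ge1$ let $G_k=H_kB_kB_k^HH_k^H$. Define
$$g_k=\operatorname{tr}(WG_k),\qquad \Gamma_{kl}=L\,\mathsf E\operatorname{tr}(WG_kWG_l)\ge0 .$$
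A transceiver is *admissible* if it meets the power budget, all $\Gamma_{kl}$ are finite, and $\mathsf Eg_k=1$ for all $k\ge1$. Unequal mean gains would make the server converge to the eigenspace of a wrongly weighted sum of the $\Sigma_k$.

### C. Sketch Rate and Data Heterogeneity

Statements about $t\to\infty$ assume $\lambda_r>\lambda_{r+1}>0$. With $E_{ij}=u_iu_j^\top+u_ju_i^\top$, define the symmetric bilinear form
$$V(A,B)=\frac14\sum_{i\le r<j}\frac{\operatorname{tr}(E_{ij}AE_{ij}B)}{\lambda_i-\lambda_j},\qquad V_0=V(\Sigma,\Sigma)=\frac12\sum_{i\le r<j}\frac{\lambda_i\lambda_j}{\lambda_i-\lambda_j}.$$
Each summand of $V(A,B)$ is nonnegative when $A,B\succeq0$. From $n$ noiseless complex sketches of $X$, the expected excess error is asymptotic to $V_0/n$. With $t$ counting blocks, we therefore call
$$\mathsf M=V_0\Big/\lim_{t\to\infty}t\,\mathsf E\mathcal E$$
the *sketch rate*.

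The *heterogeneity index* of the data is
$$\theta=\frac1{V_0}\sum_{k=1}^KV(\Sigma_k,\Sigma_k)\in[0,1].$$
For an integer $1\le s\le K$, the data are *$s$-spread* if $\Sigma_k\preceq\Sigma/s$ for all $k\ge1$. This implies $\theta\le1/s$, with equality when $s$ devices each have $\Sigma_k=\Sigma/s$. All data are $1$-spread. We write $m=\min\{sN_t,N_r\}$.

## III. Optimal Linear Transceiver for Sketch Aggregation

### A. Error of a General Transceiver

**Lemma 1.** *Every admissible transceiver satisfies*
$$\lim_{t\to\infty}t\,\mathsf E\mathcal E=\sum_{k,l=0}^K\Gamma_{kl}V(\Sigma_k,\Sigma_l)+L\sum_{i\le r<j}\frac{\operatorname{Var}\big(\sum_{k\ge1}g_k\,u_i^\top\Sigma_ku_j\big)}{\lambda_i-\lambda_j}.\tag{2}$$
*The last sum vanishes if $g_1=\dots=g_K$ almost surely.*

*Proof:* See Appendix A.

**Remark 1 (Cost of Alignment).** ZF makes $AG_kA^H=\mathbf I_M$ for every device, so $\Gamma_{kl}=1/M$ for all $k,l\ge1$. Weighting or discarding blocks according to their channels, as in [1], can only increase these coefficients. The sketch rate of ZF is therefore at most $M\le N_t$. The coefficients with $k\ne l$ measure overlap between devices, and alignment makes that overlap complete.

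### B. Balanced Beamforming

To reduce the overlap, we make the devices' signal spaces cover the receive space evenly, so that they form a tight fusion frame [12]. Take $L=1$. For invertible $A\in\mathbb C^{N_r\times N_r}$, let $\Pi_k$ project onto the range of $AH_k$, and put
$$R=\frac{N_r}{KN_t}\sum_{k=1}^K\Pi_k .$$

> **Algorithm 1: Balanced Beamforming**
> 1. Start from $A=\mathbf I$. While $\|R-\mathbf I\|_F>\varepsilon$, replace $A$ by $R^{-1/2}A$ and recompute $R$.
> 2. Use $B_k=\alpha(H_k^HA^HAH_k)^{-1/2}$ and $W=A^HA/(\alpha^2N_t)$, where $\alpha>0$ is set by the power budget.

Step 1 is Tyler's iteration [13], in the subspace form used for Brascamp–Lieb scaling [14]. The precoder does not depend on the carrier phase of its device.

**Lemma 2.** *If $K\ge N_r/\gcd(N_t,N_r)$, then Step 1 terminates almost surely for every $\varepsilon>0$.*

*Proof:* See Appendix B.

The hypothesis holds whenever $K\ge N_r$. If $N_t$ divides $N_r$, it says only that $KN_t\ge N_r$.

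### C. Maximum Sketch Rate

A transceiver is chosen without knowing which device holds which data. We therefore score it by its smallest sketch rate over the $K!$ assignments of $X_1,\dots,X_K$ to the devices.

**Theorem 1 (Maximum Sketch Rate).** *Let $K\ge N_r/\gcd(N_t,N_r)$ and $\omega=(K\theta-1)/(K-1)$. Define $\mathsf M^\star$ by*
$$\boxed{\;\frac1{\mathsf M^\star}=\begin{cases}\dfrac{\omega}{N_t}+\dfrac{1-\omega}{N_r},&\theta\ge1/K,\\[2mm]\dfrac{K\theta}{N_r},&\theta\le1/K.\end{cases}\;}\tag{3}$$
*No admissible transceiver scores more than $\mathsf M^\star$, at any SNR or frame length. The supremum of the scores tends to $\mathsf M^\star$ as $\sigma\to0$. It is approached by balanced beamforming when $\theta\ge1/K$, and by orthogonal access when $\theta\le1/K$.*

*Proof:* See Appendix C.

**Remark 2 (Size of the Gain).** If $N_t<N_r$, ZF is strictly suboptimal for every data set with $\theta<1$. Take $N_t=1$, $K=N_r^2$ and $\theta=1/N_r$. Then ZF and orthogonal access both have high-SNR rate $1$, whereas $\mathsf M^\star\ge N_r/2$.

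## IV. Blind Sketch Aggregation

From here on the fading is Rayleigh, meaning that all channel entries are i.i.d. $\mathcal{CN}(0,1)$. The *blind scheme* uses $L=1$ and
$$B_k=\alpha\mathbf I,\qquad W=\frac{\mathbf I}{\alpha^2N_tN_r},\qquad\alpha^2=\frac I{\mu N_t}.$$
Each antenna sends its own sketch, and the server takes the principal eigenspace of the raw received signals. The devices need to share only the scalar $\mu$ and the slot timing. Put $v=\sigma^2\mu/I$ and $C=\Sigma+v\mathbf I=\mathsf E\hat C$.

### A. Expected Error Bound

**Theorem 2 (Expected Error).** *The blind scheme satisfies*
$$\lim_{t\to\infty}t\,\mathsf E\mathcal E\le\frac{V(C,C)}{N_r}+\frac\theta{N_t}\Big(1+\frac1{N_r}\Big)V_0 .$$

*Proof:* See Appendix D.

For $s$-spread data, the high-SNR sketch rate is thus at least $\mathsf M_0$, where
$$\frac1{\mathsf M_0}=\frac1{N_r}+\frac1{sN_t}+\frac1{sN_tN_r}\le\frac{2+1/N_r}{m}.\tag{4}$$

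### B. Probabilistic Error Bound

The received samples are dependent and involve products of Gaussian variables, so their energies have heavy upper tails. The lower tails are light, and they are governed by the same number $\mathsf M_0$.

**Lemma 3.** *For $s$-spread data, every $u\in\mathbb R^I$ and every $x\ge0$,*
$$\mathsf E\exp\big(x\,u^\top(C-\hat C)u\big)\le\exp\Big(\frac{x^2(u^\top Cu)^2}{2t\mathsf M_0}\Big).$$

*Proof:* See Appendix E.

This one-sided estimate is enough to control the DTD error.

**Theorem 3 (Finite-Time Error).** *Let the data be $s$-spread, with any spectrum. Let $0<\eta<1/3$, and suppose that $\epsilon=\sqrt{r/(\eta t\mathsf M_0)}\le1/12$. With probability at least $1-3\eta$, the blind scheme satisfies*
$$\mathcal E\le26\,\epsilon\,(\tau+\sigma^2\mu).$$

*Proof:* See Appendix F.

Up to constants and the noise term, this is the guarantee of [7] for $tm$ dense Gaussian sketches. The scheme does not need to know $s$.

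## V. Limits of Arbitrary Detectors

### A. Lower Bounds

A *general scheme* treats all $t$ blocks as one frame in (1). It uses any channel-dependent precoders within the power budget, and any randomized detector that sees $Y$, the channels and the precoders.

Fix $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_I)$. For an orthogonal matrix $U$, let $\mathcal X(U)$ be the $s$-spread data set with $X_k=U\Lambda^{1/2}/\sqrt s$ for $k\le s$ and $X_k=0$ otherwise. The precoders and the detector may depend on $s$ and $\Lambda$, but not on $U$.

Let $\kappa=\mathsf E\|H\|^2/N_r$, where $H$ is the channel of one device in one block. We have $\kappa\ge1$, and $\kappa$ is at most an absolute constant because $N_t\le N_r$.

**Theorem 4 (Converse).**

*(a) Every sequence of general schemes satisfies, on the data $\mathcal X(U)$,*
$$\liminf_{t\to\infty}\;t\sup_U\mathsf E\mathcal E\ge\frac{V_0}m+\frac v{2\kappa N_r}\sum_{i\le r<j}\frac{\lambda_i}{\lambda_i-\lambda_j}.$$

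*(b) Let $I\ge2r$ and $tm\ge r$. There is a spectrum with $\mu\le3\tau$ such that, for every general scheme and some $U$,*
$$\Pr\Big[\mathcal E\ge0.1\,\tau\sqrt{r/(tm)}\Big]\ge0.1 .$$

*Proof:* See Appendix G.

**Remark 3 (Value of CSI).** Consider the worst case over $s$-spread data with a given spectrum, for which $v\le\sigma^2\operatorname{tr}\Lambda/(sI)$. If this quantity is at most $\lambda_r$, Theorems 2 and 4(a) differ by a factor of at most $3\kappa$. At high SNR the factor is at most $2+1/N_r$. Part (b) shows that Theorem 3 is optimal up to a constant, for fixed $\eta<1/30$, whenever $\sigma\le1$. Full CSI and optimal detection together are thus worth only a constant factor.

### B. An Optimal Detector for Large Arrays

When $s>1$ and $KN_t>N_r$, formula (3) at $\theta=1/s$ is strictly below $sN_t$. For large arrays, a data-dependent detector closes this gap using the blind precoders and receive CSI only.

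For a set $\mathcal K$ of devices, let $H_{\mathcal K}$ collect their $d=|\mathcal K|N_t$ channel columns. Let $\Phi=(H_{\mathcal K}^HH_{\mathcal K})^{-1}$, and let $\Pi^\perp$ project onto the orthogonal complement of those columns. The receiver
$$W_{\mathcal K}=\frac1{\alpha^2N_t}\Big[H_{\mathcal K}\Phi^2H_{\mathcal K}^H+\frac{1-\operatorname{tr}\Phi}{N_r-d}\,\Pi^\perp\Big]\tag{5}$$
separates the devices in $\mathcal K$ from one another and gives all devices unit mean gain. The detector has three steps.

1. Each device transmits alone for $\lceil\sqrt t\rceil$ blocks. The blind receiver, with $v\mathbf I$ subtracted, gives a consistent estimate of each $\Sigma_k$. Their sum gives an estimated eigenbasis.
2. For $i\le r<j$, let $\mathcal K_{ij}$ contain the $\min\{4s,K\}$ devices with the largest plug-in estimates of
$$p_k=\frac12\Big(\frac{u_i^\top\Sigma_ku_i}{\lambda_i}+\frac{u_j^\top\Sigma_ku_j}{\lambda_j}\Big).$$
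3. From the remaining blocks, form $\hat C$ in the estimated basis. Use $W_{\mathcal K_{ij}}$ for the entries $(i,j)$ and $(j,i)$, and the blind receiver for all other entries. Output the top-$r$ eigenprojector.

**Theorem 5 (Exact Optimality).** *If $N_r\ge16sN_t$, then for all $s$-spread data this detector satisfies*
$$\limsup_{\sigma\to0}\;\limsup_{t\to\infty}\;t\,\mathsf E\mathcal E\le\frac{V_0}{sN_t}.$$

*Proof:* See Appendix H.

The law of its error is unchanged when the data are rotated. It therefore meets Theorem 4(a) with equality at high SNR.

## VI. Numerical Comparison

The table evaluates the high-SNR sketch rates at $\theta=1/s$ for the system size of [1], namely $K=20$, $N_t=4$ and $N_r=16$. The entries come from the formulas above, not from simulation.

| Scheme | $s=1$ | $s=2$ | $s=5$ | $s=10$ | $s=20$ |
|---|---|---|---|---|---|
| ZF [1], with $M=N_t$ | 4 | 4 | 4 | 4 | 4 |
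| Orthogonal access | 0.8 | 1.6 | 4 | 8 | 16 |
| Blind, guarantee (4) | 3.0 | 5.1 | 8.6 | 11.2 | 13.2 |
| Balanced, optimum (3) | 4 | 6.6 | 10.9 | 13.8 | 16 |
| Limit $m$ for any detector | 4 | 8 | 16 | 16 | 16 |

For evenly shared data, the blind scheme is more than three times as fast as ZF with perfect CSI.

## VII. Conclusion

Sketch aggregation does not require channel inversion, and inversion wastes most of a large receive array unless the data are concentrated on few devices. We found the optimal linear transceiver, and showed that Rayleigh fading alone comes within a constant factor of every precoder and detector.

Under the hypothesis of Theorem 1, the worst-case high-SNR rate over all detectors is now known exactly for $s=1$, for $s=K$, and for $N_r\ge16sN_t$. In the remaining cases it lies between $m/2$ and $m$, and we have not determined its exact value.

## Appendix

Let $D$ be the matrix of $\hat P$ in the basis $(u_i)$, and let $z=\sum_{i\le r}(1-D_{ii})=\sum_{j>r}D_{jj}$. As in [9],
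$$\mathcal E=\sum_{i\le r}(\lambda_i-\lambda_r)(1-D_{ii})+\sum_{j>r}(\lambda_r-\lambda_j)D_{jj}.$$
Since $D$ and $\mathbf I-D$ are projectors, each of their diagonal entries is the squared norm of its row. Hence
$$\mathcal E\ge\sum_{i\le r<j}(\lambda_i-\lambda_j)D_{ij}^2,\qquad z\ge\sum_{i\le r<j}D_{ij}^2,\qquad\mathcal E\ge(\lambda_r-\lambda_{r+1})z.\tag{6}$$

### A. Proof of Lemma 1

Given the channels, the vectors $y_i=Yu_i$ are jointly circular Gaussian, with
$$R_{ij}:=\mathsf E[y_iy_j^H\mid H]=\sum_{k=0}^K(u_i^\top\Sigma_ku_j)\,G_k .$$
Thus $\mathsf E[S\mid H]=\sum_{k\ge0}g_k\Sigma_k$, and $\mathsf ES=\Sigma+(\mathsf Eg_0)\mathbf I$. By Wick's formula, $u_i^\top Su_j=\Re(y_i^HWy_j)$ has conditional variance
$$\tfrac12\operatorname{tr}(WR_{ii}WR_{jj})+\tfrac12\operatorname{tr}(WR_{ij}WR_{ij}).$$
So $S$ has finite second moments, and for $i\ne j$,
$$\operatorname{Var}(u_i^\top Su_j)=\frac1{4L}\sum_{k,l\ge0}\Gamma_{kl}\operatorname{tr}(E_{ij}\Sigma_kE_{ij}\Sigma_l)+\operatorname{Var}\Big(\sum_{k\ge1}g_k\,u_i^\top\Sigma_ku_j\Big).\tag{7}$$

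Let $\Delta=\hat C-\mathsf ES$. For $i\le r<j$, first-order perturbation gives $D_{ij}=u_i^\top\Delta u_j/(\lambda_i-\lambda_j)+O(\|\Delta\|^2)$. The two diagonal blocks of $\hat P-P$ are $O(\|\Delta\|^2)$, so the first inequality in (6) is tight up to $O(\|\Delta\|^4)$. Therefore
$$\mathcal E=\sum_{i\le r<j}\frac{(u_i^\top\Delta u_j)^2}{\lambda_i-\lambda_j}+O(\|\Delta\|^3).$$

Also $\mathcal E\le\operatorname{tr}((\hat P-P)\Delta)\le\sqrt{2z}\,\|\Delta\|_F$. With (6) this gives the global bound
$$\mathcal E\le2\|\Delta\|_F^2/(\lambda_r-\lambda_{r+1}).\tag{8}$$
The matrix $\Delta$ averages $t/L$ centered i.i.d. square-integrable terms, so $t\|\Delta\|_F^2$ is uniformly integrable. We may therefore take expectations in the expansion, and (7) gives (2). If all gains are equal, the last variance in (7) is zero because $u_i^\top\Sigma u_j=0$. ∎

### B. Proof of Lemma 2

We use the potential from operator scaling [14],
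$$f(A)=\frac{N_r}{KN_t}\sum_k\ln\det(H_k^HA^HAH_k)-\ln\det(A^HA).$$

*The potential is bounded below.* Put $q=N_r/\gcd(N_t,N_r)$ and $b=N_t/\gcd(N_t,N_r)$, so that $qN_t=bN_r$. With $c_k=(1,k,\dots,k^{b-1})^\top$, define the polynomial
$$h(H_1,\dots,H_q)=\det[c_1\otimes H_1,\dots,c_q\otimes H_q].$$
To see that $h\not\equiv0$, let $H_k$ consist of the standard basis vectors with indices $(k-1)N_t+1,\dots,kN_t$ modulo $N_r$. Each basis vector occurs for exactly $b$ distinct values of $k$. After permuting rows and columns, the matrix is then a direct sum of nonsingular Vandermonde matrices.

Hence, almost surely, $h\ne0$ on each of the $K$ cyclic windows of $q$ devices. Fischer's determinant inequality gives
$$\det(A^HA)^b\,|h(H_1,\dots,H_q)|^2=|h(AH_1,\dots,AH_q)|^2\le\prod_{k\le q}\|c_k\|^{2N_t}\det(H_k^HA^HAH_k).$$
Multiply these inequalities over the $K$ windows and take logarithms. Each device occurs $q$ times, and $q/(Kb)=N_r/(KN_t)$. So $f$ is bounded below by a constant that does not depend on $A$.

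*The potential decreases.* Almost surely $R\succ0$ and $\operatorname{tr}R=N_r$. Write $\Pi_k=U_kU_k^H$, where $U_k$ has orthonormal columns. Using $\ln\det F\le\operatorname{tr}(F-\mathbf I)$ for $F\succ0$,
$$f(R^{-1/2}A)-f(A)=\frac{N_r}{KN_t}\sum_k\ln\det(U_k^HR^{-1}U_k)+\ln\det R\le\ln\det R\le0 .$$
If the iteration never stopped, then $\ln\det R$ would tend to $0$. With $\operatorname{tr}R=N_r$, this forces $R\to\mathbf I$, a contradiction. ∎

### C. Proof of Theorem 1

*Converse.* If $G\succeq0$ has rank at most $n$, the Cauchy–Schwarz inequality for the eigenvalues of $G^{1/2}WG^{1/2}$ gives
$$\operatorname{tr}(WGWG)\ge(\operatorname{tr}WG)^2/n .$$
This is the argument behind Welch's bound [11]. Apply it to $G_k$ with $n=LN_t$, and to $\sum_{k\ge1}G_k$ with $n=LN_r$.

Let $x$ and $y$ be the averages of the diagonal and off-diagonal entries of $(\Gamma_{kl})_{k,l\ge1}$. Jensen's inequality and $\mathsf Eg_k=1$ yield
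$$x\ge1/N_t,\qquad y\ge0,\qquad x+(K-1)y\ge K/N_r .\tag{9}$$
In (2), drop the noise terms and the last sum, all of which are nonnegative. Averaging over the assignments shows that one of them has $1/\mathsf M\ge\theta x+(1-\theta)y$.

Since $KN_t\ge N_r$, the region (9) has the vertices
$$(1/N_t,\;y^\star)\quad\text{and}\quad(K/N_r,\;0),\qquad y^\star=\frac{K/N_r-1/N_t}{K-1}\ge0 .$$
The minimum of $\theta x+(1-\theta)y$ is attained at one of them. The two values are the two expressions in (3), and the second minus the first equals $y^\star(K\theta-1)$. This proves the converse.

*Balanced beamforming.* Algorithm 1 gives $AG_kA^H=\alpha^2\Pi_k$. Therefore $g_k=1$ and $\operatorname{tr}(WG_kWG_l)=\operatorname{tr}(\Pi_k\Pi_l)/N_t^2$. The diagonal terms equal $1/N_t$, and all the terms sum to
$$\frac{K^2}{N_r^2}\|R\|_F^2\le\frac{K^2}{N_r}\Big(1+\frac{\varepsilon^2}{N_r}\Big).$$

To control power and noise, use a block only if $A$ and all $(H_k^HA^HAH_k)^{-1/2}$ have Frobenius norm at most $\rho$. Let $\pi$ be the probability of this event. Set $\alpha^2=I/(\mu\rho^2)$ and divide $W$ by $\pi$. In the other blocks set $B_k=0$ and $W=0$.

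This transceiver is admissible, its gains are all equal, and its noise terms in (2) are $O(\sigma^2)$. It treats the devices symmetrically, so exchangeability makes all off-diagonal $\Gamma_{kl}$ with $k,l\ge1$ equal. Let $\sigma\to0$, then $\rho\to\infty$, then $\varepsilon\to0$. The first vertex is attained in the limit, for every assignment.

*Orthogonal access.* Take $L=KN_t$ and order the transmit antennas cyclically. In block $\ell$, the $N_r$ consecutive antennas starting at the $\ell$-th send independent sketches at a common fixed amplitude. Let $F_\ell$ be their square effective channel, and use the block-diagonal $W$ with blocks $(F_\ell F_\ell^H)^{-1}/(N_tN_r)$.

Each device has $N_tN_r$ separated streams per frame. Thus $g_k=1$ and $\Gamma_{kl}=(K/N_r)\mathbf 1_{k=l}$ for $k,l\ge1$. Discard the frames with $\|W\|>\rho$ and rescale as above. The second vertex is attained in the limit. ∎

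### D. Proof of Theorem 2

Let $H,H'$ be independent Rayleigh matrices, and let $F$ be a fixed Hermitian matrix with $\operatorname{tr}F=1$. Wick's formula gives
$$\begin{aligned}
N_t^{-2}\,\mathsf E\operatorname{tr}(FHH^HFH'H'^H)&=\operatorname{tr}F^2,\\
N_t^{-2}\,\mathsf E\operatorname{tr}(FHH^HFHH^H)&=\operatorname{tr}F^2+1/N_t,\\
\operatorname{Var}\big(N_t^{-1}\operatorname{tr}(FHH^H)\big)&=\operatorname{tr}F^2/N_t .
\end{aligned}\tag{10}$$
Take $F=\mathbf I/N_r$. Then $\Gamma_{kl}=1/N_r+\mathbf 1_{k=l}/N_t$ for $k,l\ge1$. Also $\Gamma_{0k}=v/N_r$ and $\Gamma_{00}=v^2/N_r$. So the first sum in (2) equals $V(C,C)/N_r+\theta V_0/N_t$.

The gains are independent with variance $1/(N_tN_r)$. Since $\Sigma_k\succeq0$,
$$(u_i^\top\Sigma_ku_j)^2\le\tfrac14\operatorname{tr}(E_{ij}\Sigma_kE_{ij}\Sigma_k).\tag{11}$$
The last sum in (2) is therefore at most $\theta V_0/(N_tN_r)$. ∎

### E. Proof of Lemma 3

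Let $u\ne0$, $c=u^\top Cu$ and $c_k=u^\top\Sigma_ku\le c/s$. Conditionally on the $\Omega_k$, the vector $Yu$ has i.i.d. circular Gaussian entries. Hence
$$u^\top Su\overset{d}{=}\xi\beta,\qquad\beta=v\|u\|^2+\sum_kc_k\beta_k .$$
Here $\xi$ and the $\beta_k$ are independent gamma variables of mean one, with shapes $a=N_r$ and $N_t$ respectively.

For $x\ge0$, the function $\varphi(y)=N_t\ln(1+xy/N_t)$ is concave, vanishes at $0$, and is at most $xy$. Consequently
$$-\ln\mathsf Ee^{-x\beta}=xv\|u\|^2+\sum_k\varphi(c_k)\ge s\,\varphi(c/s)=-\ln\mathsf Ee^{-xc\xi'},$$
where $\xi'$ is an independent gamma variable of mean one and shape $b=sN_t$. Conditioning on $\xi$, we get $\mathsf Ee^{-xu^\top Su}\le\psi(xc)$, where $\psi(x)=\mathsf Ee^{-x\xi\xi'}$.

Let $\chi,\chi'$ be independent standard exponential variables. The size-biased versions of $\xi$ and $\xi'$ are $\xi+\chi/a$ and $\xi'+\chi'/b$. Put $\Xi=\xi\chi'/b+\xi'\chi/a+\chi\chi'/(ab)$. Then
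$$-\psi'(x)=\mathsf Ee^{-x(\xi\xi'+\Xi)}\ge\mathsf E\big[e^{-x\xi\xi'}(1-x\Xi)\big]\ge\psi(x)(1-x\,\mathsf E\Xi).$$
The last step is Harris's inequality, since $\Xi$ increases and $e^{-x\xi\xi'}$ decreases in each of the four independent variables.

As $\mathsf E\Xi=1/\mathsf M_0$, integration gives $\ln\psi(x)\le-x+x^2/(2\mathsf M_0)$. Apply this at $xc/t$ to each of the $t$ independent blocks. ∎

### F. Proof of Theorem 3

Put $n=t\mathsf M_0$, $T=\tau+Iv=\tau+\sigma^2\mu$ and $\Delta=C-\hat C$. Let $B=C+(T/r)\mathbf I$, and write $\tilde F=B^{-1/2}FB^{-1/2}$ for any matrix $F$. Then $\tilde C\preceq\mathbf I$ and $\operatorname{tr}\tilde C\le2r$.

*Second moments.* Letting $x\downarrow0$ in Lemma 3 gives $\mathsf E(u^\top\Delta u)^2\le(u^\top Cu)^2/n$. By polarization,
$$\mathsf E(u_i^\top\Delta u_j)^2\le(\lambda_i+v)(\lambda_j+v)/n .$$
By Minkowski's inequality, $\mathsf E(\operatorname{tr}\tilde\Delta)^2\le4r^2/n$. Markov's inequality now shows that, with probability at least $1-2\eta$,
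$$\sqrt r\,\|(\mathbf I-P)\Delta(\mathbf I-P)\|_F\le\epsilon T,\qquad|\operatorname{tr}\tilde\Delta|\le2r\epsilon .\tag{12}$$

*A uniform one-sided bound.* We use the Gaussian smoothing argument of Oliveira [15]. Fix $x>0$ and put
$$f(w)=x\,w^\top\tilde\Delta w-\frac{x^2}{2n}(w^\top\tilde Cw)^2,\qquad\nu_u=\mathcal N\big(u,\mathbf I/(2r)\big).$$
By Lemma 3 and Markov's inequality, $\int e^f\,d\nu_0\le1/\eta$ with probability at least $1-\eta$. On that event, the Donsker–Varadhan inequality gives, for all unit vectors $u$ simultaneously,
$$\int f\,d\nu_u\le\mathrm{KL}(\nu_u\|\nu_0)+\ln(1/\eta)=r+\ln(1/\eta)\le r/\eta .$$

Under $\nu_u$, the variable $w^\top\tilde Cw$ has mean at most $2$. It is a sum of squared Gaussian variables, so its second moment is at most $3\cdot2^2$. Therefore
$$u^\top\tilde\Delta u+\frac{\operatorname{tr}\tilde\Delta}{2r}\le\frac{6x}n+\frac r{\eta x}.$$
Choose $x=\sqrt{nr/(6\eta)}$ and use (12). This gives $u^\top\tilde\Delta u\le(2\sqrt6+1)\epsilon$, and so $\Delta\preceq6\epsilon B$.

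*The error.* Let $Q$ project onto the sum of the ranges of $P$ and $\hat P$. Both $Q-P$ and $Q-\hat P$ are projectors of rank at most $r$, and $Q-P\preceq\mathbf I-P$. Since $\hat P$ is optimal for $\hat C$,
$$\mathcal E\le\operatorname{tr}((P-\hat P)\Delta)=\operatorname{tr}((Q-\hat P)\Delta)-\operatorname{tr}((Q-P)\Delta).$$
By (12), the last trace is at most $\epsilon T$ in absolute value. Moreover,
$$\operatorname{tr}((Q-\hat P)B)\le\mathcal E+\operatorname{tr}((Q-P)C)+T\le\mathcal E+2T .$$
Thus $\mathcal E\le6\epsilon(\mathcal E+2T)+\epsilon T$. As $6\epsilon\le1/2$, we get $\mathcal E\le26\epsilon T$. ∎

### G. Proof of Theorem 4

*Fisher information.* The matrix $G=s^{-1}\sum_{k\le s}G_k$ has rank at most $tm$. The power budget gives $\mathsf E\operatorname{tr}G\le t\kappa N_rI/\mu$.

Condition on the channels and precoders, and rotate $Y$ into an eigenbasis of $G$. Its rows become independent circular Gaussian vectors with covariances $\gamma\Sigma+\sigma^2\mathbf I$, one for each eigenvalue $\gamma$ of $G$. For the angle of a rotation of $U$ in the plane of $u_i$ and $u_j$, where $i\le r<j$, such a row has Fisher information
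$$\frac{2\gamma^2(\lambda_i-\lambda_j)^2}{(\gamma\lambda_i+\sigma^2)(\gamma\lambda_j+\sigma^2)}\le\frac{2(\lambda_i-\lambda_j)^2}{\lambda_i}\cdot\frac{\gamma}{\gamma\lambda_j+\sigma^2}.$$
The right side is concave and increasing in $\gamma$, and it vanishes at $0$. Apply Jensen's inequality over the $tm$ largest eigenvalues and over the channels. The total expected information satisfies
$$F_{ij}\le\frac{2t(\lambda_i-\lambda_j)^2}{\lambda_i\big(\lambda_j/m+v/(\kappa N_r)\big)}.\tag{13}$$

*An information inequality.* Following Wahl's equivariant Cramér–Rao method [16], let $U$ be Haar distributed. Rotating its columns $u_i,u_j$ by a fixed angle does not change its law, so it does not change $\mathsf ED_{ij}$.

Differentiate at angle zero. This is allowed because the conditional densities are nondegenerate Gaussian and the group is compact. For fixed $\hat P$, the derivative of $D_{ij}=u_i^\top\hat Pu_j$ is $D_{jj}-D_{ii}$. Hence $\mathsf E[D_{ii}-D_{jj}]$ equals the expectation of $D_{ij}$ times the score. By the Cauchy–Schwarz inequality,
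$$F_{ij}\,\mathsf ED_{ij}^2\ge\big(\mathsf E[D_{ii}-D_{jj}]\big)^2.\tag{14}$$

*(a)* It suffices to consider subsequences on which the Haar average of $t\,\mathsf E\mathcal E$ is bounded. There $\mathsf Ez\to0$ by (6), so the right side of (14) tends to $1$. The first inequality in (6), together with (13), gives the claim.

*(b)* Let $\delta=\sqrt{r/(tm)}\le1$. Take $r$ eigenvalues equal to $1+\delta$, another $r$ equal to $1$, and the rest zero. Then $\tau=r$ and $\mu\le3r$. By (13), $F_{ij}\le2r$ for $i\le r<j\le2r$.

The average of $D_{ii}-D_{jj}$ over these $r^2$ pairs is at least $1-2z/r$. With $x=\mathsf Ez/r$, (6), (14) and convexity give $x\ge\frac12(1-2x)_+^2$. Hence $x\ge(3-\sqrt5)/4>0.19$.

Since $0\le z\le r$, it follows that $\Pr[z\ge0.1r]\ge0.1$ under the Haar law, and hence for some $U$. Finally $\mathcal E\ge\delta z$ by (6). ∎

### H. Proof of Theorem 5

*Moments of the receiver (5).* Let $n=N_r-d$. Since $d\le N_r/4$ and $N_r\ge16$, we have $n\ge12$ and $d\le n/3$. We use the complex inverse Wishart moments [18]
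$$\mathsf E\Phi=\mathbf I/n,\qquad\mathsf E\operatorname{tr}\Phi^2=\frac{dN_r}{n^3-n}.$$
The matrix $F=\alpha^2N_tW_{\mathcal K}$ satisfies $\operatorname{tr}F=1$, $H_{\mathcal K}^HFH_{\mathcal K}=\mathbf I$ and $H_{\mathcal K}^HF^2H_{\mathcal K}=\Phi$. It is independent of the other channels. Using $(1-\operatorname{tr}\Phi)^2\le1+d\operatorname{tr}\Phi^2$,
$$w:=\mathsf E\operatorname{tr}F^2\le\frac1n+\Big(1+\frac dn\Big)\frac{dN_r}{n^3-n}\le\frac2n\le\frac1{6sN_t}.$$
These identities and (10) give, for $k,l\ge1$,
$$\Gamma_{kl}-\frac{\mathbf 1_{k=l}}{N_t}=\begin{cases}0,&k,l\in\mathcal K,\\1/n,&\text{exactly one of }k,l\text{ is in }\mathcal K,\\w,&k,l\notin\mathcal K.\end{cases}$$
The gains in $\mathcal K$ equal $1$. The other gains have mean $1$ and variance $w/N_t$, and are uncorrelated. In particular $\mathsf ES=C$ for every $\mathcal K$.

*One entry.* Fix $i\le r<j$. If $\lambda_j=0$, only noise terms remain in (7). Otherwise put
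$$q_{kl}=\frac{\operatorname{tr}(E_{ij}\Sigma_kE_{ij}\Sigma_l)}{2\lambda_i\lambda_j}\ge0 .$$
Then $\sum_lq_{kl}=p_k$ and $\sum_kp_k=1$. The spread condition gives $q_{kk}\le p_k/s$, and $\Sigma_k\succeq0$ gives $q_{kk}\le2p_k^2$.

Suppose that $\mathcal K$ indexes the $\min\{4s,K\}$ largest $p_k$. For $k\notin\mathcal K$ we have $p_k\le1/(4s)$, and so $q_{kk}\le p_k/(2s)$. Let $\rho=\sum_{k\notin\mathcal K}p_k$. By (7) and (11),
$$\frac{\operatorname{Var}(u_i^\top Su_j)}{\lambda_i\lambda_j/2}\le\frac{1-\rho}{sN_t}+\frac{(1+w)\rho}{2sN_t}+\frac{2\rho}n+O(\sigma^2)\le\frac1{sN_t}+O(\sigma^2).\tag{15}$$

*The preliminary estimates.* Step 1 uses $o(t)$ blocks, and its estimates converge almost surely. Condition on them. Every subsequence has a further subsequence along which the estimated basis converges to an ordered eigenbasis of $\Sigma$ and all the sets $\mathcal K_{ij}$ are constant. For $\lambda_j>0$, these sets index the largest $p_k$ in the limiting basis.

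Along that subsequence, $\hat C-C$ is a linear function, with convergent coefficients, of finitely many centered i.i.d. averages. The argument of Appendix A applies, with the receiver $W_{\mathcal K_{ij}}$ in the $(i,j)$ term. By (15), the conditional upper limit of $t\,\mathsf E\mathcal E$ is at most $V_0/(sN_t)+O(\sigma^2)$, uniformly over the limiting bases.

There are finitely many receivers, so (8) bounds the conditional value of $t\,\mathsf E\mathcal E$ uniformly. The reverse Fatou lemma removes the conditioning, and letting $\sigma\to0$ completes the proof. ∎
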